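# Pruning at Initialization Without the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning at initialization selects a sparse network before training. In deep networks it may delete a whole layer, and Hayou et al. (2021) concluded that sensitivity-based pruning needs an initialization on the Edge of Chaos (EOC) to avoid this. We bound what tuning the initialization can achieve, and show that fitting one scalar, the output bias, achieves far more. At infinite width, fitting this bias reverses the known phase diagram: the scores are balanced across layers exactly when the initialization is ordered and the activation is smooth. For tanh networks of width $N$, with no mean-field approximation, the usual procedure loses a layer at vanishing sparsity once the depth is much larger than $N(\log\log N)^2$, however the weight and bias variances are tuned. With the fitted bias, every ordered initialization keeps every layer up to depth $\exp(o(\log^3N))$.

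## 1 Introduction

Sensitivity-Based Pruning (SBP), introduced as SNIP by Lee et al. (2019), ranks the weights of an untrained network by $|W\,\partial\mathcal L/\partial W|$ and keeps the largest. The ranking is global, so a layer with small scores can disappear. This is known as layer collapse.

Lee et al. (2020) relate the problem to poor signal propagation. Tanaka et al. (2020) avoid it by iterating a data-free score that is conserved across layers for homogeneous activations. Hayou et al. (2021) give a mean-field analysis of SBP. They find that the scores are balanced on the EOC, while an ordered network of width $N$ and depth $L$ loses a layer at sparsity $O(\log(LN)/L)$. Later theory covers the Jacobian after random or magnitude pruning (Dadoun et al., 2025) and limits of masks at fixed depth (Pham et al., 2026). To our knowledge, it leaves open how deep SBP can go at a given width, and whether the EOC is the best place to apply it.

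Two other lines of work are close to ours. Xiao et al. (2020) and Jacot et al. (2019) show that the ordered-phase Neural Tangent Kernel (NTK) is a constant plus a term of size $O(L\chi^L)$. Our infinite-width results resolve this term layer by layer, with bounds in both directions. Removing a constant mode by centering is an old idea in optimization (Schraudolph, 1998; Karakida et al., 2019). At finite width, Hanin and Nica (2020) prove log-normal fluctuations of ReLU gradients. Caesar (2026) computes the corresponding random walk for tanh to order $1/N$, and shifts the EOC to cancel its drift.

**Table 1:** Effect of fitting the output bias. The ordered phase is $\chi<1$ and the EOC is $\chi=1$.

| | Usual SBP | SBP with fitted output bias |
|---|---|---|
| Infinite width | well-conditioned iff $\chi=1$ | well-conditioned iff $\chi<1$ and $\phi$ is smooth |
| Width $N$, tanh | collapse in every phase if $L\gg N(\log\log N)^2$ | no collapse if $\chi<1$, up to $L=e^{o(\log^3N)}$ |

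We make three contributions, summarized in Table 1.

- We classify the well-conditioned networks at infinite width. With a fitted bias, the ordered phase is balanced uniformly in depth and batch size. No choice of bias gives the EOC this property.
- We prove a nearly linear limit on the depth of usual SBP, which also covers finite-width corrections of the EOC.
- We show that the ordered phase with a fitted bias exceeds this limit by more than any polynomial.

All proofs are in the appendices.

## 2 Sensitivity Pruning at Infinite Width and the Centering Trick

### 2.1 Setup and notations

For $x\in\mathbb R^d$, consider the network of width $N$
$$y^0=W^0x+b^0,\qquad y^l=W^l\phi(y^{l-1})+b^l\quad(1\le l\le L),\qquad F(x)=\langle v,\phi(y^L)\rangle .$$
All parameters are independent centered Gaussians. The variances are $\sigma_w^2/d$ in $W^0$, $\sigma_w^2/N$ in $W^l$ and $v$, and $\sigma_b^2>0$ in the biases. The activation $\phi$ is Lipschitz and not affine. With $Z\sim\mathcal N(0,1)$, let $q$ be a fixed point of
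$$V(x)=\sigma_b^2+\sigma_w^2\mathbb E\phi(\sqrt xZ)^2,$$
and put $\chi=\sigma_w^2\mathbb E\phi'(\sqrt qZ)^2$ and $\nu=\sigma_b^2/q$.

The batch consists of distinct inputs $x_1,\dots,x_B$, scaled so that $\sigma_b^2+\sigma_w^2|x_a|^2/d=q$. Write $\hat x_a=x_a/|x_a|$ and $t_{aa'}=\langle\hat x_a,\hat x_{a'}\rangle$. The loss is $\mathcal L=\sum_a\ell_a(F(x_a)+\mu)$, where $\mu$ is the output bias. In terms of the *residuals* $r_a=\ell_a'(F(x_a)+\mu)$, its gradient is
$$\nabla^l=\sum_a r_a\,\partial F(x_a)/\partial W^l .$$

SBP with sparsity $s$ removes the fraction $s$ of the entries of $W^1,\dots,W^L$ with the smallest scores $|W^l_{ij}\nabla^l_{ij}|$. We leave $W^0$ and $v$ dense. The *critical sparsity* $s_{cr}$ is the sparsity at which a layer first becomes empty. Equivalently, it is the fraction of scores that are at most $\min_l\max_{ij}|W^l_{ij}\nabla^l_{ij}|$.

**Definition 1 (Centered SBP).** SBP is *centered* if $\sum_ar_a=0$.

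This is the equation $\partial\mathcal L/\partial\mu=0$, so it holds if we fit $\mu$ on the batch before scoring.

### 2.2 Conditioning of centered SBP

In this section only, we use the infinite-width and gradient-independence approximations of Hayou et al. (2021), and treat $r\ne0$ as given. The correlation function is
$$f(x)=\big(\sigma_b^2+\sigma_w^2\mathbb E\phi(\sqrt qZ)\phi(\sqrt qZ')\big)/q,$$
where $Z,Z'$ are standard Gaussians with correlation $x$. It is a power series with nonnegative coefficients (Daniely et al., 2016), with $f(1)=1$ and $f'(1)=\chi$. We call $\phi$ *smooth* if $f''(1)<\infty$. Tanh is smooth and ReLU is not.

Let $c_0(t)=\nu+(1-\nu)t$ and $c_{l+1}=f\circ c_l$. Up to a factor independent of $l$, the mean squared score in layer $l$ is
$$m_l=\sum_{a,a'}r_ar_{a'}\Theta_l(t_{aa'}),\qquad \Theta_l=(c_l-\nu)\prod_{k=l}^Lf'(c_k).$$
Here $\Theta_l$ is the standard contribution of $W^l$ to the NTK.

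**Definition 2 (Conditioning; Hayou et al., 2021).** Let $\Lambda_L=\max_lm_l/\min_lm_l$. The network is *well-conditioned* if $\sup_L\Lambda_L<\infty$.

**Theorem 1 (Centering reverses the phase diagram).**

1. *If $\sum_ar_a\neq0$, the network is well-conditioned if and only if $\chi=1$. In that case $\Lambda_L\to\max(\varrho,1/\varrho)$, where $\varrho=(\sum_ar_a)^2/|r|^2$.*
2. *If $\sum_ar_a=0$, the network is well-conditioned if and only if $\chi<1$ and $\phi$ is smooth.*

The criterion in part 1 is that of Hayou et al. Their proof identifies all inputs in the ordered phase, which retains only the term proportional to $\sum_ar_a$. Centering removes that term. What remains multiplies a backward signal of size $\chi^{(L-l)/2}$ by a difference between inputs of size $\chi^{l/2}$, and the product does not depend on $l$.

### 2.3 Large batches

The next result is uniform in the batch. Define
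$$B_{\rm eff}=\frac{|r|_1^2}{|r|^2},\qquad \gamma=\frac1{|r|_1^2}\sum_{a,a'}r_ar_{a'}\big(c_1(t_{aa'})-c_1(0)\big).$$
The number $\gamma$ measures the signal in the residuals. It is positive, and at least $c_1'(0)|\sum_ar_a\hat x_a|^2/|r|_1^2$.

**Theorem 2 (Uniformity in the batch).** *Let $\phi$ be smooth.*

1. *If $\chi<1$ and $\sum_ar_a=0$, then $\Lambda_L\le C/\gamma$ for all $L$.*
2. *If $\chi=1$ and $t_{aa'}\le t_*<1$ for $a\ne a'$, then for all $r$ and $L$,*
$$\Lambda_L\ge c\,\gamma\min(L,B_{\rm eff}/L).$$

*The constants depend only on $f$, $\nu$ and, in part 2, $t_*$.*

For example, take separated inputs in two balanced classes with fixed, linearly independent means, and residuals $\mu\pm1$. Then $\gamma$ is bounded below and $B_{\rm eff}\ge B/2$. The ordered phase with $\mu=0$ has $\Lambda_L=O(1)$. On the EOC, every $\mu$ gives $\Lambda_L\gtrsim\sqrt B$ at depth $\lceil\sqrt B\rceil$.

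## 3 Sensitivity-Based Pruning at Finite Width

We now drop both approximations. Let $\phi=\tanh$, fix the batch, and let $N\to\infty$ with $L=L(N)\le\exp(\log^3N)$. We write $a\ll b$ for $a/b\to0$.

**Theorem 3 (Tuning the initialization does not prevent collapse).** *Consider the square loss. Let the labels be independent of each other and of the network, with fixed bounded densities. Let $\mu$ be a constant or an independent $\mathcal N(0,\sigma_b^2)$ variable. Let $(\sigma_w,\sigma_b)$ depend arbitrarily on $N$ within a compact subset of $(0,\infty)^2$. If*
$$L\gg N(\log\log N)^2,$$
*then $s_{cr}\to0$ in probability.*

Tuning can cancel the drift of the log gradient norm, but fluctuations of order $\sqrt{L/N}$ remain. The assumption on the labels serves to exclude cancellation between examples. Centering creates such a cancellation deliberately.

**Theorem 4 (Centered SBP reaches superpolynomial depth).** *Fix any $(\sigma_w,\sigma_b)\in(0,\infty)^2$ with $\chi<1$. Consider the square or logistic loss, with labels that are not all equal, and let $\mu$ minimize the loss. Suppose that*
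$$L\gg\log N\qquad\text{and}\qquad\log L\ll\log^3N.$$
*Then for all $s<1$ and $\kappa>0$, with probability tending to one, SBP with sparsity $s$ keeps at least $N^{2-\kappa}$ weights in every layer. In particular, $s_{cr}\to1$ in probability.*

By conditioning on the labels, Theorem 4 applies to the same data and loss as Theorem 3 whenever $B\ge2$. Throughout its range of depths, the bound of Hayou et al. for usual SBP gives $\mathbb E[s_{cr}]\to0$.

The proof rests on a conservation law. Once the inputs have nearly merged, the inner product of the backward signal with their difference is almost the same in every layer. This forces the two norms to fluctuate in opposite directions. The law resembles those of Shrikumar et al. (2017) and Tanaka et al. (2020). Here it holds for the ordinary gradient of a non-homogeneous network, because the ordered phase contracts.

## 4 Conclusion

The EOC is neither necessary nor, at large depth, sufficient for SBP to keep every layer. Tuning the two variances gives at most nearly linear depth, whereas an ordered initialization with a fitted output bias gives superpolynomial depth.

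Our results concern the layer sizes of the mask, for fully connected networks with scalar output. They do not address connectivity or accuracy after training, and we report no experiments. The centered gradient is exponentially small in $L$, so computing it by direct subtraction needs high precision. We do not know whether the factor $(\log\log N)^2$ or the exponent 3 is optimal.

## A Preliminary results

The positive constants $c,C$ may change from line to line. They never depend on $N$, $L$ or $l$.

### A.1 Inequalities for the mean squared scores

Put $Q[H]=\sum r_ar_{a'}H(t_{aa'})$. Write $H\succeq\tilde H$ if $H-\tilde H$ has nonnegative Taylor coefficients. Since
$$Q[t^k]=\Big|\sum_ar_a\hat x_a^{\otimes k}\Big|^2\in[0,|r|_1^2],$$
$Q$ is monotone for this order.

Neither $\phi$ nor $f$ is a polynomial, and $\nu>0$, so every coefficient of $c_1$ is positive. Also $Q[t^k+t^{k+1}]\to2|r|^2$. These facts give both claims about $\gamma$ in Section 2.3.

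Let $\bar c_k=c_k(0)$, which increases strictly from $\nu$, and let $\Pi_{l,m}=\prod_{k=l}^mf'(\bar c_k)$. If $H(\nu+\cdot)$ has nonnegative coefficients, expansion at $\bar c_l$ gives
$$H(c_l)-H(\bar c_l)\succeq H'(\bar c_l)(c_l-\bar c_l).$$
Taking $H=f$ repeatedly yields
$$c_l-\bar c_l\succeq\Pi_{1,l-1}(c_1-\bar c_1).\tag{1}$$
Next take $H(x)=(x-\nu)(f^{\circ(L+1-l)})'(x)$, so that $H(c_l)=\Theta_l$. For every $r$ we obtain
$$m_l\ge\gamma|r|_1^2\,\Pi_{1,L}\Big[1+(\bar c_l-\nu)\sum_{k=l}^L\frac{f''(\bar c_k)}{f'(\bar c_k)}\Pi_{l,k-1}\Big]>0.\tag{2}$$
If $r$ is centered, then $Q[1]=0$, and hence
$$m_l\le|r|_1^2\big(\Theta_l(1)-\Theta_l(0)\big).\tag{3}$$

Suppose now that $\chi\le1$. Strict convexity of $f$ gives $\bar c_k\uparrow1$. Moreover $|c_k(t)-\bar c_k|\le1-\bar c_k$, and $|c_0(t_{aa'})|<1$ for $a\neq a'$. So there is an integer $j$, depending only on $f$, $\nu$ and an upper bound $t_*<1$ for these cosines, such that for $a\ne a'$
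$$|c_k(t_{aa'})|\le\bar c_{k+j}\quad(k\ge0),\qquad c_k(t_{aa'})\ge\bar c_{k-j}\quad(k\ge j).\tag{4}$$
With $d_k=\bar c_{k+1}-\bar c_k$, convexity gives $f'(\bar c_k)\le d_{k+1}/d_k\le f'(\bar c_{k+1})$. Therefore
$$d_m/d_{l-1}\le\Pi_{l,m}\le d_{m+1}/d_l.\tag{5}$$

### A.2 Back-propagation at finite width

Here and in Appendix C, $\phi=\tanh$. Set
$$\|x\|=|x|/\sqrt N,\qquad\varepsilon=N^{-1/4},\qquad\lambda=\sqrt{\log(NL)}.$$
"W.h.p." means with probability $1-o(1)$.

We use the following law of large numbers (LLN). The average of a polynomially bounded function over $N$ independent standard Gaussian vectors of fixed dimension is within $\varepsilon$ of its mean, except with probability $e^{-N^c}$. This follows from truncation and Hoeffding's inequality. We apply it conditionally to boundedly many functions per layer, so w.h.p. it holds in all layers at once. Likewise, w.h.p. $\|W^l\|_{op}\le3\sigma_w$ and $|W^l_{ij}|\le C\lambda/\sqrt N$ for all $l\ge1$ and all $i,j$.

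The inequality $0\le y\phi\phi'\le\phi^2$ gives $xV'(x)\le V(x)-\sigma_b^2$. Thus $q$ is unique and $0<V'(q)\le1-\nu$. Gaussian integration by parts and $\phi\phi''\le0$ give $V'(q)\le\chi$. We may therefore fix $\beta$ with
$$V'(q)/\sqrt\chi\le\sqrt{1-\nu}<\beta<1.$$

For input $x_a$, let
$$p^l_a=\phi(y_a^l),\qquad D_a^l=\operatorname{diag}\phi'(y^l_a),\qquad h_a^l=\partial F(x_a)/\partial p_a^l,\qquad g_a^l=D_a^lh_a^l.$$
Then $\nabla^l=\sum_ar_ag_a^l(p_a^{l-1})^\top$. **We omit the index when $a=1$.**

We use Gaussian conditioning, as in Bolthausen (2014). Put $q_0=q$ and
$$q_{l+1}=\sigma_b^2+\sigma_w^2\|p^l\|^2,\quad z^l=\frac{y^l}{\sqrt{q_l}},\quad w^l=\frac{\sigma_wp^l}{\sqrt{Nq_{l+1}}},\quad M_l=(I-w^lw^{l\top})^{1/2}.$$
Note that $1-|w^l|^2=\sigma_b^2/q_{l+1}\ge c$. Regressing each row of $W^l$ on the corresponding entry of $z^l$ gives
$$W^l=\frac{\sigma_w}{\sqrt N}\big(z^l(w^{l-1})^\top+\Xi^lM_{l-1}\big).\tag{6}$$
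The arrays $z^l$ and $\Xi^l$ are independent standard Gaussians, and are independent of the earlier layers.

The vector $g^l$ is a function of the $z$'s, $\Xi^{l+1},\dots,\Xi^L$ and $v$. Hence the vectors
$$\xi^{l-1}=\Xi^{l\top}g^l/|g^l|\quad(1\le l\le L),\qquad\xi^L=\sqrt Nv/\sigma_w$$
are independent standard Gaussians, independent of the $z$'s. Put $\alpha_l=\langle g^l,z^l\rangle/|g^l|$ and $G_{l-1}=\sigma_w\|g^l\|$. With the conventions $\alpha_{L+1}=0$, $M_L=I$ and $G_L=\sigma_w/\sqrt N$, equation (6) gives
$$h^l=G_l(\alpha_{l+1}w^l+M_l\xi^l).\tag{7}$$
Thus $G_{l-1}/G_l=n_l(\alpha_{l+1})$ and $\alpha_l=\Psi_l(\alpha_{l+1})$, where
$$n_l(x)=\sigma_w\|D^l(xw^l+M_l\xi^l)\|,\qquad\Psi_l(x)=\frac{\sigma_w\langle D^lz^l,xw^l+M_l\xi^l\rangle}{\sqrt N\,n_l(x)}.$$

**Appendix Lemma 1 (Backward pass).** *On an event $\mathcal E$ of probability $1-o(1)$, for all $l,i$ and $|x|\le N^{1/4}$,*
$$q_l=q+O(\varepsilon),\qquad n_l(x)=\sqrt\chi+O(\varepsilon),\qquad|n_l'(x)|\le C/\sqrt N,$$
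$$|\Psi_l(x)|\le\beta|x|+C\lambda,\qquad|\Psi_l'(x)|\le\beta,$$
$$|\alpha_l|+|\xi_i^l|\le C\lambda,\qquad|h^l_i/G_l-\xi^l_i|\le C\lambda/\sqrt N.$$
*Moreover, $\mathbb E[|\alpha_l|\mathbf 1_{\mathcal E}]\le C$. The estimates are uniform over compact sets of $(\sigma_w,\sigma_b)\in(0,\infty)^2$.*

*Proof.* The LLN gives $q_{l+1}=V(q_l)+O(\varepsilon)$. Since $V'(q)<1$, induction gives $q_l=q+O(\varepsilon)$. The LLN then gives
$$\sigma_w\|D^l\xi^l\|=\sqrt\chi+O(\varepsilon),\qquad\sigma_w\langle D^lz^l,w^l\rangle/\sqrt N=V'(q)+O(\varepsilon).\tag{8}$$

Let $\zeta_l=\langle D^lz^l,M_l\xi^l\rangle/|z^l|$. Given the $z$'s, the variables $\zeta_l$, $\langle w^l,\xi^l\rangle$ and $\xi_i^l$ are centered Gaussians of variance at most one. W.h.p. all are $O(\lambda)$. So $M_l\xi^l-\xi^l$ is an $O(\lambda)$ multiple of $w^l$, whose entries are $O(N^{-1/2})$.

Together with (8), this gives the bounds on $n_l$ and $n_l'$, and
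$$|\Psi_l(x)|\le\beta|x|+C|\zeta_l|,\qquad\Psi_l'=\frac{V'(q)+O(\varepsilon)-\Psi_ln_l'}{n_l}=\frac{V'(q)}{\sqrt\chi}+O(\varepsilon).$$
Downward induction yields $|\alpha_l|\le C\sum_{m\ge l}\beta^{m-l}|\zeta_m|$. The remaining claims follow from this and (7). ∎

## B Proofs for Section 2: SBP at infinite width

**Proof of Theorem 2.** *Part 1.* We have $1-\bar c_k\le\chi^k$ and $0\le\chi-f'(\bar c_k)\le f''(1)\chi^k$. Hence $\Pi_{1,L}\ge c\chi^L$, and
$$\Theta_l(1)-\Theta_l(0)\le\chi^{L+1-l}\Big[1-\bar c_l+\sum_{k\ge l}\big(1-f'(\bar c_k)/\chi\big)\Big]\le C\chi^L.$$
By (2) and (3), $c\gamma\chi^L\le m_l/|r|_1^2\le C\chi^L$ for all $l$.

*Part 2.* On $[\nu,1]$ we have $f(x)-x\asymp(1-x)^2$ and $1-f(x)\asymp1-x$. So $1/(1-\bar c_k)$ has increments of order one, and $d_k\asymp(k+1)^{-2}$. By (5), $\Pi_{l,m}\asymp(l/(m+1))^2$.

At $l=\lceil L/2\rceil$, inequality (2) now gives $m_l\ge c\gamma|r|_1^2/L$. By (4), $m_1\le|r|^2+C|r|_1^2/L^2$. Dividing proves the claim. ∎

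**Proof of Theorem 1.** Each $\Lambda_L$ is finite by (2), so only large $L$ matters.

*Case $\chi>1$.* The sequence $m_L$ is bounded. The diagonal part of $m_1$ is $(1-\nu)\chi^L|r|^2$. Its off-diagonal part is bounded, because $|(f^{\circ L})'(x)|\le(f^{\circ L})'(|x|)\le1/(1-|x|)$ by convexity. Thus $\Lambda_L\to\infty$ for every $r$.

*Case $\chi=1$.* Let $a\ne a'$. For fixed $l$, both $\Theta_l(t_{aa'})$ and $\Theta_l(0)$ tend to zero as $L\to\infty$, by (4) and (5). For $l>j$, (4) and $f'\le1$ give
$$f'(\bar c_{l-j})^j\,\Pi_{l,L}\le\prod_{k=l}^Lf'(c_k(t_{aa'}))\le f'(\bar c_{l-j})^{-j}\,\Pi_{l,L}.$$
The prefactors tend to one as $l\to\infty$. Hence $\max_l|\Theta_l(t_{aa'})-\Theta_l(0)|\to0$. Uniformly in $l$,
$$\frac{m_l}{1-\nu}=(1-\theta_l)|r|^2+\theta_l\Big(\sum_ar_a\Big)^2+o(1),\qquad\theta_l=\frac{\Theta_l(0)}{1-\nu}\in[0,1].$$
Since $\theta_1\to0$ and $\theta_L\to1$, this proves both parts when $\chi=1$.

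*Case $\chi<1$.* Always $m_1\le C\chi^L$. If $r$ is not centered, then $m_L\to(1-\nu)\chi(\sum_ar_a)^2>0$, so $\Lambda_L\to\infty$. If $r$ is centered and $\phi$ is smooth, Theorem 2 applies.

It remains to treat $f''(1)=\infty$. The ratio $\Pi_{1,L}/\chi^L$ decreases to a limit. If the limit is positive, (2) gives $m_L/m_1\ge cf''(\bar c_L)\to\infty$. If it is zero, (4) shows that the off-diagonal part of $m_l$ is $o(\chi^L)$ for each fixed $l$. Then $m_l/m_1\to\chi^{1-l}$, which is unbounded in $l$. ∎

## C Proofs for Section 3: SBP at finite width

### C.1 Proof of Theorem 3

**Step 1: Distant layers have different gradient norms.** We use the perturbation method of Chatterjee (2019). Let $A=10\log\log N$, fix $l<m$, and put $T=m-l$.

For $t\in[0,1]$, let $X(t)$ be the value of $\log(G_l/G_m)$ when $\xi^k$ is replaced by $e^t\xi^k$ for $l<k\le m$. In terms of the unperturbed functions $n_k$ and $\Psi_k$,
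$$X(t)=Tt+\sum_{k=l+1}^m\log n_k(\tilde\alpha_k),\qquad \tilde\alpha_m=e^{-t}\alpha_{m+1},\qquad \tilde\alpha_{k-1}=e^{-t}\Psi_k(\tilde\alpha_k).$$
On $\mathcal E$, Lemma 1 gives $|\tilde\alpha_k|\le C\lambda$ and $|\partial_t\tilde\alpha_{k-1}|\le C\lambda+\beta|\partial_t\tilde\alpha_k|$. So $|\partial_t\tilde\alpha_k|\le C\lambda$, and
$$X'(t)\ge T-CT\lambda/\sqrt N\ge T/2.$$
On $\mathcal E$, the set $\{t:|X(t)|\le A\}$ therefore has length at most $4A/T$.

We have rescaled $NT$ standard Gaussians. By Pinsker's inequality, the laws of $X(0)$ and $X(t)$ differ by at most $Ct\sqrt{NT}$ in total variation. For fixed $\kappa\in(0,1)$, averaging over $t\in[0,\kappa/\sqrt{NT}]$ gives
$$\mathbb P\big(|\log(G_l/G_m)|\le A\big)\le\mathbb P(\mathcal E^c)+\frac{4A}\kappa\sqrt{\frac NT}+C\kappa.$$
For $T\ge\kappa L$, this is at most $C\kappa+o(1)$. Since $\kappa$ is arbitrary, the expected fraction of pairs $(l,m)$ with $|\log(G_l/G_m)|\le A$ tends to zero.

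**Step 2: Few layers are near the minimum.** Define $G_{l,a}$ like $G_l$, using input $x_a$. Put
$$\bar G_l=\max_aG_{l,a},\qquad S=\{l:\bar G_l\le e^A\min_m\bar G_m\}.$$
Partition $S$ into $B$ classes according to the maximizing input. Two layers in class $a$ satisfy $|\log(G_{l,a}/G_{m,a})|\le A$. Step 1, applied to each input, shows that $|S|/L\to0$ in probability.

**Step 3: From norms to scores.** W.h.p. $|r|_1\le\log N$. By Lemma 1, every score in layer $l$ is then at most $C\bar G_l\log^4N/\sqrt N$.

Let $a$ be the maximizing input for layer $l$. By Lemma 1 and the LLN, all but a fraction $o(1)$ of the pairs $(i,j)$ satisfy
$$\min\Big(\sqrt N|W^l_{ij}|,\ \phi'(y^l_{a,i}),\ |h^l_{a,i}|/\bar G_l,\ |p^{l-1}_{a,j}|\Big)\ge1/\log N,$$
uniformly in $l$. Given the network, $\mu$ and the other labels, $r_a$ has a bounded density. So $|\nabla^l_{ij}|\ge|g^l_{a,i}p^{l-1}_{a,j}|/\log N$, except with conditional probability $C/\log N$.

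Thus, w.h.p., all but a fraction $o(1)$ of the $LN^2$ scores are at least $\bar G_l/(\sqrt N\log^5N)$, where $l$ is their layer. For $l\notin S$, this exceeds every score in the layer minimizing $\bar G$. Hence $s_{cr}\le|S|/L+o(1)$ w.h.p. ∎

### C.2 Estimates in the ordered phase

We now assume the hypotheses of Theorem 4.

**Appendix Lemma 2 (Contraction).** *There is $\theta<1$ such that, w.h.p., for all $a$ and $l<m$,*
$$\|W^mD_a^{m-1}\cdots W^{l+1}D_a^l\|_{op}\le C\theta^{m-l}.$$

*Proof.* It suffices to treat $a=1$. Condition on $z$'s for which the LLN estimates hold. Put $J_k=D^kW^k$, and define the norms $|x|_k=|x|+K|\langle w^k,x\rangle|$. If $x$ is independent of $\Xi^k$, then (6) gives
$$J_kx=\frac{\sigma_w}{\sqrt N}D^k\big(\langle w^{k-1},x\rangle z^k+|M_{k-1}x|Z_k\big),$$
where $Z_k$ is a standard Gaussian vector. By (8),
$$|J_kx|_k\le\big(V'(q)+C/K+O(\varepsilon)\big)K|\langle w^{k-1},x\rangle|+\Gamma_k|x|,$$
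$$\Gamma_k=\sigma_w\|D^kZ_k\|+K\sigma_w|\langle D^kw^k,Z_k\rangle|/\sqrt N.$$
Since $V'(q)\le\chi<\sqrt\chi$, a large constant $K$ gives $|J_kx|_k\le\max(\sqrt\chi,\Gamma_k)\,|x|_{k-1}$.

This multiplier is $C/\sqrt N$-Lipschitz in $Z_k$ and has mean $\sqrt\chi+o(1)$. Along the orbit of a fixed vector, the $Z_k$ are independent. Let $\theta_0=(1+\sqrt\chi)/2$. By Gaussian concentration and the AM–GM inequality, the product of $n$ consecutive multipliers is at most $\theta_0^n$, except with probability $e^{-cnN}$.

Fix $n$ with $e^{-cn}\le1/10$ and $2(1+K)\theta_0^n\le1/2$. Take a union bound over all starting layers and a $1/2$-net of the sphere with at most $5^N$ points. Outside an event of probability $L2^{-N}$, every product of $n$ consecutive $J_k$ has norm at most $1/2$. The bound $\|W^k\|_{op}\le3\sigma_w$ completes the proof. ∎

Let $Y_a$ be the labels, $\bar Y$ their mean, and $\bar r_a=\bar Y-Y_a$. Number the inputs so that $\bar r_1\ne0$. For both losses, $r_a=\psi(F(x_a)+\mu)-Y_a$ with $\psi$ Lipschitz. Since $r$ is centered,
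$$|r-\bar r|\le C\max_a|F(x_a)-F(x_1)|.\tag{9}$$

Let $\Omega=\{\bar r\}\cup\{\mathbf e_a-\mathbf e_1:a\ge2\}$. For a centered vector $\omega$, put
$$U^l(\omega)=\sum_a\omega_ay^l_a,\qquad\pi^l(\omega)=\sum_a\omega_ap_a^l,\qquad k^l(\omega)=\sum_a\omega_ag_a^l.$$
The biases cancel, so $U^l(\omega)=W^l\pi^{l-1}(\omega)$. Given the earlier layers, the rows $(y^l_{a,i})_a$ are independent Gaussians with covariance
$$\Sigma^l_{aa'}=\sigma_b^2+\sigma_w^2\langle p_a^{l-1},p_{a'}^{l-1}\rangle/N.$$
Let $u_l(\omega)=\sigma_w\|\pi^{l-1}(\omega)\|$ be the conditional standard deviation of $U_i^l(\omega)$, and let $\rho_l(\omega)$ be its conditional correlation with $z^l_i$. **We omit the argument when $\omega=\bar r$.** Finally, put
$$\delta_l=\max_{\omega\in\Omega}u_l(\omega),\qquad\eta_l=\max_{\omega\in\Omega}\frac{\delta_l^2}{u_l(\omega)},\qquad P_l=G_lu_l.$$
The number $P_l$ will be the scale of the entries of $\nabla^l$.

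**Appendix Lemma 3 (Forward pass).** *There is a constant $l_0$ such that, w.h.p., for all $l_0\le l\le m\le L$ and $\omega\in\Omega$,*
$$\frac{u_{l+1}(\omega)}{u_l(\omega)}=\sqrt\chi+O(e^{-cl}+\varepsilon),\qquad\delta_l\le\eta_l\le Ce^{-cl},\qquad|\rho_l(\omega)|\le\frac12,$$
$$\delta_l\le Ce^{C\varepsilon l}u_l,\qquad G_mu_m(\omega)\le Ce^{C\varepsilon(m-l)}G_lu_l(\omega).\tag{10}$$

*Proof.* For fixed $l$, the LLN gives $\Sigma^l_{aa'}\to qc_l(t_{aa'})$ in probability. We have $|1-c_l|\le2\chi^l$ and $\Pi_{1,l-1}\ge c\chi^l$. By (1), the limit of $u_l(\omega)^2$ is therefore of order $\chi^l$, and the limits of $\eta_l$ and $\rho_l(\omega)$ are $O(\chi^{l/2})$. So we can make $\eta_{l_0}$ and $\rho_{l_0}(\omega)$ as small as we wish, with $u_{l_0}(\omega)\asymp1$.

Taylor's formula and the LLN for fourth moments give
$$\|\pi^l(\omega)-D^lU^l(\omega)\|\le C\delta_l^2.\tag{11}$$
Write $U^l_i(\omega)/u_l(\omega)=\rho z_i^l+\sqrt{1-\rho^2}\,z_i'$, with $\rho=\rho_l(\omega)$ and $z'$ an independent standard Gaussian vector. The LLN and (11) give
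$$\frac{u_{l+1}(\omega)}{u_l(\omega)}=\sqrt\chi+O(\rho^2+\eta_l+\varepsilon),\qquad\frac{\sigma_w^2\langle p^l,\pi^l(\omega)\rangle}{N\sqrt{q_{l+1}}\,u_l(\omega)}=\rho V'(q)+O(\eta_l+\varepsilon).$$
The second expression divided by the first is $\rho_{l+1}(\omega)$. While $\eta_l$ and all $|\rho_l(\omega)|$ stay below a small constant, it follows that
$$\eta_{l+1}\le\tfrac12(1+\sqrt\chi)\eta_l,\qquad|\rho_{l+1}(\omega)|\le\beta|\rho_l(\omega)|+C(\eta_l+\varepsilon).$$
For large $l_0$ the induction closes. It gives $\eta_l\le Ce^{-cl}$ and $|\rho_l(\omega)|\le C(e^{-cl}+\varepsilon)$. Multiplying the ratios, and using $G_{l-1}/G_l=\sqrt\chi+O(\varepsilon)$, proves (10). ∎

Let $l_2=\lceil C_0\log N\rceil$, with $C_0$ so large that all the factors $Ce^{-cl}$ below are at most $1/N$ for $l\ge l_2$. Note that $l_2=o(L)$.

**Appendix Lemma 4 (Shape of the gradient).** *W.h.p., for all $l>l_0$,*
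$$\nabla^l=g^l(\pi^{l-1})^\top+k^l(p^{l-1})^\top+E^l,$$
*where $E^l$ is a sum of $O(1)$ matrices $x\tilde x^\top$ with $\|x\|\|\tilde x\|\le Ce^{-cl}P_l$. Moreover, $|\nabla^l|_F\le CNP_l$ for $l\ge l_2$.*

*Proof.* We have
$$g_a^l-g^l=(D_a^l-D^l)h^l+D_a^l(W^{l+1})^\top(g_a^{l+1}-g^{l+1}),$$
with the last term absent for $l=L$. By Cauchy–Schwarz and the LLN for fourth moments, the first term has norm $\|\cdot\|$ at most $CG_l\delta_l$. Unrolling with Lemma 2 and (10) gives
$$\|g_a^l-g^l\|\le C\sum_{m\ge l}\theta^{m-l}G_m\delta_m\le CG_l\delta_l.$$
The same bound follows for $h_a^l-h^l=(W^{l+1})^\top(g_a^{l+1}-g^{l+1})$.

For any centered $\omega$, dropping layer indices,
$$\sum_a\omega_ag_ap_a^\top=g\,\pi(\omega)^\top+k(\omega)p^\top+\sum_a\omega_a(g_a-g)(p_a-p)^\top.$$
For $\omega=\bar r$, the terms of the last sum have size at most $CG_l\delta_l^2\le Ce^{-cl}P_l$. For $\omega=r-\bar r$, all terms have size at most $C|r-\bar r|G_l\delta_l$. By (9) and $L\gg\log N$,
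$$|r-\bar r|\le C\sqrt N\delta_{L+1}\le e^{-cL}.$$
With the first bound in (10), this proves the decomposition.

For the last claim, write
$$k^l=\Big(\sum_a\bar r_aD_a^l\Big)h^l+\sum_a\bar r_a(D_a^l-D^l)(h_a^l-h^l)+D^l(W^{l+1})^\top k^{l+1}.$$
By Taylor's formula and the LLN for eighth moments, the first term has norm at most $CG_l(u_l+\delta_l^2)$. The second has norm at most $C\sqrt N\delta_l\cdot G_l\delta_l$. For $l\ge l_2$, both are $O(P_l)$. Unrolling as before gives $\|k^l\|\le CP_l$, and the claim follows. ∎

The bound (10) still permits exponential growth over long distances. The conservation law removes this possibility. Put
$$R=\sum_a\bar r_aF(x_a),\qquad P_*=|R|/\sqrt N.$$

**Appendix Lemma 5 (Conservation).** *W.h.p., $P_l\ge cP_*/\lambda$ for all $l\ge l_2$. Uniformly in $l\ge l_2$ and $K\ge1$,*
$$\mathbb P\big(P_*/P_l\notin[1/K,K]\big)\le C/K+o(1).$$

*Proof.* Let $T_l=\langle g^l,U^l\rangle$ and $T_{L+1}=R$. Since $U^{l+1}=W^{l+1}\pi^l$ and $h^L=v$, we have $T_{l+1}=\langle h^l,\pi^l\rangle$ for all $l\le L$. By (11),
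$$|T_{l+1}-T_l|=|\langle h^l,\pi^l-D^lU^l\rangle|\le CNG_l\delta_l^2\le CNe^{-cl}P_l.$$
Summing with (10) gives $|R-T_l|\le CNe^{-cl}P_l\le P_l$ for $l\ge l_2$.

Let $\hat\pi=\pi^{l-1}/|\pi^{l-1}|$. By (7),
$$T_l=G_{l-1}|\pi^{l-1}|X_l,\qquad X_l=\alpha_l\langle w^{l-1},\hat\pi\rangle+\langle\xi^{l-1},M_{l-1}\hat\pi\rangle.$$
Since $G_{l-1}|\pi^{l-1}|\asymp\sqrt NP_l$, w.h.p. for all $l\ge l_2$,
$$c|X_l|-N^{-1/2}\le P_*/P_l\le C|X_l|+N^{-1/2}.$$

Condition on the layers before $l$, all the $z$'s, $\Xi^{l+1},\dots,\Xi^L$ and $v$. This fixes $\hat\pi$ and $\alpha_l$, while $\xi^{l-1}$ remains standard Gaussian. So $X_l$ is conditionally Gaussian, with variance in $[c,1]$ and mean at most $|\alpha_l|$ in absolute value.

Hence $\mathbb P(|X_l|\le x)\le Cx$. By Lemma 1, also $\mathbb P(|X_l|\ge K)\le C/K+o(1)$, and w.h.p. $\max_l|X_l|\le C\lambda$. Both claims follow. ∎

### C.3 Proof of Theorem 4

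**Step 1: Large scores are kept.** For $l\ge l_2$, the average score in layer $l$ is at most
$$|W^l|_F|\nabla^l|_F/N^2\le CP_l/\sqrt N.$$
If $P_l\le KP_*$, at most a fraction $C/K$ of these scores exceed $K^2P_*/\sqrt N$. By Lemma 5, the expected fraction of all scores above this level is at most $l_2/L+C/K+o(1)$.

So for any sequence $K_N\to\infty$, w.h.p. every weight with score above $K_NP_*/\sqrt N$ is kept. It remains to find $N^{2-o(1)}$ such weights in each layer.

**Step 2: Large blocks contain large weights.** Let $\tau=\lambda^{1/6}(\log N)^{1/4}$. The assumption $\log L\ll\log^3N$ gives
$$\tau\to\infty,\qquad\tau^2=o(\log N),\qquad\tau^3/\lambda\to\infty.$$
Each weight satisfies $|W_{ij}^l|\ge\sigma_w\tau/\sqrt N$ with probability $\mathbb P(|Z|\ge\tau)=N^{-o(1)}$. By Chernoff's bound, a fixed block $I\times J$ with $|I|,|J|\ge N^{0.9}$ contains at least half its expected number of such weights, except with probability $e^{-N^{1.7}}$.

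There are at most $L4^N$ blocks, so w.h.p. this holds for all of them. We may therefore choose blocks that depend on the weights. It suffices to find in each layer a block with sides $N^{1-o(1)}$ on which
$$|\nabla^l_{ij}|\ge cP_*\min(\tau^2/\lambda,\ \tau^{-1/2}),\tag{12}$$
because $\tau$ times this minimum tends to infinity.

**Step 3: Layers $l\ge l_1$.** Here $l_1>l_0$ is a large constant. Let $x=\tau$ if $l\ge l_2$, and $x=1$ otherwise. Put
$$\varpi=\tfrac12\mathbb P(0\le Z\le1)\,\mathbb P(Z\ge2x)=N^{-o(1)}.$$
By the LLN, at least $\varpi N$ rows have $|z^l_i|\le1$ and $|\xi_i^l|\ge2x$. These rows satisfy $|g_i^l|\ge cxG_l$. Since $|\rho_{l-1}|\le1/2$, for each sign at least $\varpi N$ columns have
$$0\le z^{l-1}_j\le1,\qquad\pm U^{l-1}_j\ge xu_{l-1}.$$

By Chebyshev's inequality, after discarding at most $\varpi N/2$ rows and as many columns, we have
$$|E_{ij}^l|\le Ce^{-cl}P_l/\varpi,\qquad|\pi_j^{l-1}-(D^{l-1}U^{l-1})_j|\le Ce^{-cl}u_{l-1}/\sqrt\varpi.$$
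For $x=1$, a large $l_1$ makes these relative errors as small as we wish. For $x=\tau$, they are at most $N^{-1+o(1)}$. The remaining columns of each sign thus satisfy $p_j^{l-1}\ge0$ and $\pm\pi_j^{l-1}\ge cxu_l$.

For each remaining row $i$, one of the two sets of columns makes $g_i^l\pi_j^{l-1}$ and $k_i^lp_j^{l-1}$ agree in sign. At least half of the rows select the same set. By Lemma 4, this gives a block with sides at least $\varpi N/4$ on which
$$|\nabla_{ij}^l|\ge cx^2P_l.$$

For $l\ge l_2$, Lemma 5 gives (12). For $l_1\le l<l_2$, inequality (10) gives $P_l\ge cP_{l_2}$, because $\varepsilon l_2\to0$. Lemma 5 gives $P_{l_2}\ge P_*/\sqrt\tau$ w.h.p., so (12) holds again.

**Step 4: Layers $l<l_1$.** The Gram matrix $(\langle p_a^{l-1},p_{a'}^{l-1}\rangle/N)_{a,a'}$ converges to $q\sigma_w^{-2}(c_l(t_{aa'})-\nu)_{a,a'}$. This limit is positive definite by (1) and the positivity of $\gamma$. The activations are bounded, so there is $c'>0$ such that, w.h.p., every unit vector $\omega\in\mathbb R^B$ satisfies
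$$\Big|\sum_a\omega_ap_{a,j}^{l-1}\Big|\ge c'\quad\text{for at least }c'N\text{ columns }j.$$

Since $r_1\to\bar r_1\ne0$, at least $cN$ of the row vectors $(r_ag^l_{a,i})_a$ have length at least $cG_l$. Cover the unit sphere of $\mathbb R^B$ by finitely many caps of radius $c'/(2\sqrt B)$. A constant fraction of these rows point into the same cap.

Taking $\omega$ to be the center of that cap gives a block with sides $cN$ on which
$$|\nabla^l_{ij}|\ge cG_l\ge cP_{l_1}\ge cP_*/\sqrt\tau.$$
This proves (12) in every layer, and the theorem follows. ∎
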